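# THE SPEED-UP OF THE MODIFIED NEWTON METHOD FOR A QUADRATIC VECTOR EQUATION ARISING IN MARKOVIAN BINARY TREES

Claude

*Autonomous unpublished manuscript*

We compare the $m$-step modified Newton method with the Newton method on the same Markovian binary tree. In a long run from zero, in exact arithmetic, one modified iteration is worth at least $\alpha_m$ and at most $\log_2(m+1)$ Newton iterations, where $\alpha_m>0.8\log_2(m+1)$ is explicit. The comparison holds in every component, up to an arbitrarily small loss in these factors and an additive constant. The constant depends on this loss, on $m$ and on the number of phases, but not on the coefficients. Both factors are optimal, and for $m\ge2$ the dependence on the number of phases cannot be removed.

**1. Introduction.** Let $a\in\mathbb R^n$ be nonnegative, and let $b(u,v)_i=\sum_{j,h}b_{ijh}u_jv_h$ with $b_{ijh}=b_{ihj}\ge0$. We study the equation
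$$x=a+b(x,x).\tag{1}$$
If $e=(1,\dots,1)^T$ is a solution, then (1) describes a Markovian binary tree (MBT) with $n$ phases and mean matrix $R=2b(e,\cdot)$. Its extinction probability is the minimal nonnegative solution $x^*$. We assume only that $x^*$ exists and is positive. Zero components can be deleted beforehand [4].

Bean, Kontoleon and Taylor [2] compute $x^*$ by functional iterations, and Hautphenne, Latouche and Remiche [3] apply the Newton method to $F(x)=x-a-b(x,x)$. For $m\ge2$, He, Huang and Deng [1] use the modified Newton method
$$\begin{aligned}\tilde x_{k,1}&=x_k+F'(x_k)^{-1}F(x_k),\\ \tilde x_{k,p+1}&=\tilde x_{k,p}-F'(x_k)^{-1}F(\tilde x_{k,p}),\quad 1\le p<m,\\ x_{k+1}&=\tilde x_{k,m}.\end{aligned}\tag{2}$$
They show monotone convergence and plot iteration counts for several $m$ along families of trees. Related methods are studied in [5, 6]. We denote the iterates of (2) from $x_0=0$ by $x_k^{(m)}$, and the Newton iterates from zero by $x_k^{(1)}$.

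These plots suggest a question. *On a given tree, how many Newton iterations is one iteration of (2) worth?*

Two scalar equations give two answers. At a simple root, $m$ steps with one Jacobian have order $m+1$ [7, 8]. At the double root of $x=(1+x^2)/2$, they multiply the error by $q_m$, where
$$q_0=1,\qquad q_{p+1}=q_p-q_p^2/2;$$
see Kelley [9] for such methods at singular roots. Measured in Newton iterations, the two answers are
$$\beta_m=\log_2(m+1)\qquad\text{and}\qquad\alpha_m=\log_2(1/q_m).$$

Local results do not settle the question for systems, because they apply only after an initial phase that can be arbitrarily long. Other linear rates also occur: on a reducible system the Newton method may need $2^{n-1}$ iterations per bit [10]. Global bounds for the Newton method and its decomposed version are given by Esparza, Kiefer and Luttenberger [10] and by Etessami, Stewart and Yannakakis [11, 12]. These are upper bounds that depend on the coefficients, so they do not compare two methods on one equation. The only general comparison that we know is the elementary one, $x_k^{(1)}\le x_k^{(m)}\le x_{mk}^{(1)}$.

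We prove that the two scalar equations are the extreme cases in every fixed dimension. For each $\eta>0$ there is a constant $C=C(n,m,\eta)$ such that, for every equation (1) with $x^*>0$,
$$\begin{aligned}x_j^{(1)}&\le x_k^{(m)}\quad\text{if } j\le(\alpha_m-\eta)k-C,\\ x_k^{(m)}&\le x_j^{(1)}\quad\text{if } j\ge(\beta_m+\eta)k+C.\end{aligned}\tag{3}$$
No irreducibility or distance from criticality is required. The proof uses compactness and gives no explicit value of $C$.

Section 2 collects the properties of the iterates. Section 3 compares any two values of $m$, shows that the factors are optimal, and applies this to the choice of $m$. Section 4 shows by examples that $C$ must depend on $n$.

**2. Theoretical analysis of the iterates.** Inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $\rho$ is the spectral radius. Fixing a variable in (1) creates linear terms, so we work with all maps
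$$G(x)=a+Lx+b(x,x)$$
with nonnegative coefficients.

**Definition 1.** A vector $x$ is *admissible* for $G$ if $0\le x\le G(x)$ and $x\le z$ for some $z$ with $G(z)\le z$. In this case $G^k(x)$ increases to the least fixed point $x^\infty\ge x$. Put $A=G'(x)$ and
$$y_0=x,\qquad y_{p+1}=y_p+\sum_{r\ge0}A^r\,(G(y_p)-y_p),\qquad M_m(x)=y_m .$$

The vector $y_{p+1}$ is the least $z\ge y_p$ such that
$$z\ge G(y_p)+A(z-y_p),\tag{4}$$
and it satisfies (4) with equality. We also have
$$G(z)\ge G(y)+A(z-y)\qquad\text{for } z\ge y\ge x.\tag{5}$$
Induction with (4) and (5) shows that each $y_p$ is finite and admissible, and that $G(y_p)\le y_{p+1}\le x^\infty$. Hence $M_m^k(x)$ increases to $x^\infty$.

For a fixed index $i$, let $x^-$ be $x$ without its $i$th component, and let $(s,v)$ be $v$ with $s$ inserted in position $i$. For $s\ge0$, the map $G_s(v)=G(s,v)^-$ is of the same kind as $G$, in dimension $n-1$. We write $M_{m,s}$ for its iteration. The next lemma extends comparisons used for the Newton method in [10].

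**Lemma 1.** *Let $x$ be admissible for $G$.*

*(a) If $\hat x\ge x$ is admissible, then $M_m(x)\le M_m(\hat x)$. Moreover, $M_1^k(x)\le M_m^k(x)\le M_1^{mk}(x)$.*

*(b) If $v$ is admissible for $G_s$, $v\le x^-$ and $s\le x_i$, then $M_{m,s}^k(v)\le M_m^k(x)^-$.*

*(c) If $v$ is admissible for $G_s$, $v\ge x^-$ and $s\ge M_m^k(x)_i$, then $M_{m,s}^k(v)\ge M_m^k(x)^-$.*

**Proof.** (a) Suppose that $\hat y_{p+1}\ge\hat y_p\ge y_p$ and $\hat y_{p+1}=G(\hat y_p)+\hat A(\hat y_{p+1}-\hat y_p)$ with $\hat A\ge A$. By (5),
$$\hat y_{p+1}\ge G(\hat y_p)+A(\hat y_{p+1}-\hat y_p)\ge G(y_p)+A(\hat y_{p+1}-y_p),$$
so $\hat y_{p+1}\ge y_{p+1}$. Apply this first to the inner iterates from $\hat x$, and then to $\hat y_p=M_1^p(x)$. Together with $y_1\le y_m$, this gives the claims.

In (b) and (c) it suffices to treat $k=1$. Let $v_p$ be the inner iterates of $G_s$ from $v$, and put $\hat A=G_s'(v)$.

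(b) If $v_p\le y_p^-$, then (5) for $G_s$ gives
$$y_{p+1}^-\ge G_s(y_p^-)+\hat A(y_{p+1}^--y_p^-)\ge G_s(v_p)+\hat A(y_{p+1}^--v_p).$$
Hence $v_{p+1}\le y_{p+1}^-$.

(c) Suppose that $v_p\ge y_p^-$. Put $t=(y_{p+1})_i\le s$, and let $\Phi(z)$ be the right-hand side of (4). Then
$$v_{p+1}\ge\big[G(t,v_p)+A\big((t,v_{p+1})-(t,v_p)\big)\big]^-\ge\Phi(t,v_{p+1})^- .$$
The map $\Phi$ is monotone and fixes $y_{p+1}$. So the vector $z=\min\{(t,v_{p+1}),y_{p+1}\}\ge y_p$ satisfies $\Phi(z)\le z$. Thus $y_{p+1}\le z$, and $y_{p+1}^-\le v_{p+1}$. ∎

We use the following part of [10, Theorem 4.1]: *if the least nonnegative fixed point $x^*$ of $G$ exists and is positive, then $\rho(G'(M_1^k(0)))<1$ for all $k$.* By Lemma 1(a) and passage to the limit,
$$\rho\big(G'(M_m^k(0))\big)<1,\qquad\rho(G'(x^*))\le1.\tag{6}$$
In this situation we write $u_k^{(m)}=x^*-M_m^k(0)$ and $u_k=u_k^{(1)}$. A second subscript denotes a component. By Taylor's formula, the inner errors $f_p=x^*-y_p$ satisfy
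$$(I-A)f_{p+1}=2b(f_0,f_p)-b(f_p,f_p).\tag{7}$$

**Remark 1.** For equation (1) we have $x_k^{(m)}=M_m^k(0)$. Indeed, let $d=-F'(x)^{-1}F(x)$. A step with the Jacobian $F'(x)$ maps $x+h$ to $x+d+F'(x)^{-1}b(h,h)$, which is even in $h$. So the backward point $x-d$ of (2) and the Newton point $x+d$ have the same image. Thus, in exact arithmetic, (2) produces the iterates of the $m$-step Shamanskii method. C.-H. Guo [6] observed a similar coincidence for the Chebyshev method on Riccati equations.

We call $G$ a *normalized tree* if $L=0$ and its least nonnegative fixed point is $e$. By (6), its mean matrix satisfies $\rho(R)\le1$.

**Lemma 2.** *Let $x$ be admissible and $u=x^\infty-x$. The components with $u_i=0$ do not change under the iteration. On the remaining components there is a normalized tree whose iterates $M_m^k(0)$ are carried to $M_m^k(x)$ by $\xi\mapsto x+\operatorname{diag}(u)\xi$, for all $m$ and $k$. If $u>0$, its mean matrix is similar to $(I-G'(x))^{-1}2b(u,\cdot)$.*

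**Proof.** All iterates lie between $x$ and $x^\infty$. Restrict the map $h\mapsto G(x+h)-x$ to the support of $u$. This gives a map $H$ with nonnegative coefficients and positive least fixed point $u$. By (6), the linear systems that define its iterates are nonsingular, so these iterates are the restrictions of $M_m^k(x)-x$.

Let $U=\operatorname{diag}(u)$ on this support. Substitute $h=U\xi$ in $h-H(h)=0$ and multiply by $U^{-1}(I-H'(0))^{-1}\ge0$. The result has the form (1), with minimal solution $e$ and the stated mean matrix. The iteration is invariant under nonsingular linear changes of the variables and of the equations. ∎

A normalized tree defines a random binary tree, which is almost surely finite. A vertex of phase $i$ is a leaf with probability $a_i$, and has children of phases $j,h$ with probability $b_{ijh}$. We write $\mathbb P_i$ when the root has phase $i$.

**Definition 2.** A leaf has *$m$-rank* 1. A vertex whose children have $m$-ranks $r'\le r$ has $m$-rank $r+1$ if $\lceil r'/m\rceil=\lceil r/m\rceil$, and $m$-rank $r$ otherwise. Let $r_m$ be the $m$-rank of the root.

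The 1-rank is the Horton–Strahler number. Its connection with the Newton method, which is the case $m=1$ of part (a) below, is known [13, 14].

**Lemma 3.** *(a) For a normalized tree, $M_m^k(0)_i=\mathbb P_i(r_m\le km)$. More generally, let $G^S$ be obtained by keeping the equations in a set $S$ of phases and setting the other variables to zero. Its iterates from zero are $\mathbb P_i(r_m\le km,\text{ all phases lie in }S)$.*

*(b) Let $0\le p<m$. If a tree has disjoint subtrees of $m$-ranks greater than $km$ and $km+p$, then $r_m>km+p+1$.*

**Proof.** (a) Let $km\le s<(k+1)m$. A root has rank at most $s+1$ in exactly three disjoint cases:

- it is a leaf;
- both children have rank at most $s$;
- one child has rank $s+1$ and the other has rank at most $km$.

So the vectors $z_s=(\mathbb P_i(r_m\le s))_i$ satisfy $z_0=0$ and
$$z_{s+1}=a+b(z_s,z_s)+2b(z_{km},z_{s+1}-z_s).$$
This is (4) with equality, which by (6) has a unique solution. The same argument applies to $G^S$, whose Jacobians are dominated by principal submatrices of those in (6).

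(b) Ranks do not decrease towards the root. At the last common ancestor of the two subtrees, the children therefore have ranks $r'\le r$ with $r'>km$ and $r>km+p$. Either $r>km+p+1$ already, or $r=km+p+1$ and the ancestor has rank $r+1$. ∎

**3. Comparison of the modified Newton methods.** Fix integers $m,\ell\ge1$ and put
$$\gamma^*=\min\{\alpha_m/\alpha_\ell,\ \beta_m/\beta_\ell\}.$$
Thus $j\le\gamma^*k$ means that $q_m^k\le q_\ell^j$ and $(\ell+1)^j\le(m+1)^k$. All iteration indices are nonnegative integers.

The plan is to establish the comparison in a single component (Lemmas 4–6). That component is then treated as an external parameter, and the others follow by induction on $n$.

For a normalized tree with $\rho(R)<1$ and any $D\ge\|(I-R)^{-1}\|$, formula (7) gives $\|f_{p+1}\|\le2D\|f_0\|\|f_p\|$. Therefore
$$2D\|u_{k+1}^{(m)}\|\le\big(2D\|u_k^{(m)}\|\big)^{m+1}.\tag{8}$$

**Lemma 4.** *For a normalized tree with irreducible $R\ne0$, there is an integer $c$, depending on the tree, such that $u_{k+c,i}^{(m)}<u_{j,i}^{(\ell)}$ for all $i$ whenever $j\le\gamma^*k$.*

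**Proof.** Suppose first that $\rho(R)=1$. Let $Rw=w$ with $0<w\le e$. For $0<t\le1$, the vector $x=e-tw$ is admissible, since $G(x)=x+t^2b(w,w)$. Also
$$(I-G'(x))w=2t\,b(w,w)>0,$$
so $\rho(G'(x))<1$. By (7) we get $f_p=q_ptw$, and so $M_m(e-tw)=e-q_mtw$. Choose $k_0$ with $u_{k_0}\le w$. Lemma 1(a) gives
$$u_{k+k_0+1}^{(m)}\le q_m^{k+1}w<q_\ell^{\,j}w\le u_j^{(\ell)}.$$

Now suppose that $\rho(R)<1$, and let $\sigma=\min_ib(e,e)_i\in(0,1]$. By (7), $f_{p+1}\ge b(f_0,f_p)$. Hence $\sigma\min f_{p+1}\ge(\sigma\min f_0)(\sigma\min f_p)$. Choose $k_0$ with $2D\|u_{k_0}\|\le\sigma$ and use (8). We obtain
$$u_j^{(\ell)}\ge\sigma^{(\ell+1)^j}e,\qquad\|u_{k+k_0}^{(m)}\|<\sigma^{(m+1)^k},\tag{9}$$
which proves the claim. ∎

The next lemma treats equations on which the Newton method is very fast. Its shift is independent of the coefficients.

**Lemma 5.** *For all $n\ge1$ and $t\ge0$ there is $\varepsilon_0>0$ with the following property. Suppose that $G$ has dimension at most $n$, that $x^*>0$, and that $u_{t+1}\le\varepsilon_0x^*$. Then there is an index $i$ such that*
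$$u_{k+t+n+1,i}^{(m)}\le\tfrac12u_{j,i}^{(\ell)}\qquad\text{whenever } j\le\gamma^*k.$$

**Proof.** If $u_{t,i}=0$ for some $i$, take this index. Otherwise apply Lemma 2 at $M_1^t(0)$. Let $v_k^{(m)}$ be the errors of the resulting normalized tree, let $R$ be its mean matrix, and put $\rho=\rho(R)\le1$.

*Step 1: $\rho$ is small.* Put $J_s=I-G'(M_1^s(0))$. By Lemma 2 there is a nonzero $w\ge0$ with $2b(u_t,w)=\rho J_tw$. Scale it so that $w\le x^*$, with equality in some component. For $s\le t$,
$$\rho J_sw=2b(u_t,w)+2\rho\,b(u_s-u_t,w)\le2b(u_s,w).$$
Hence $J_s^{-1}b(u_s,w)\ge(\rho/2)w$. By (7), $u_{s+1}=J_s^{-1}b(u_s,u_s)$, so induction gives $u_s\ge(\rho/2)^sw$ for $s\le t+1$. Thus $\rho\le2\varepsilon_0^{1/(t+1)}$.

The nonnegative matrices $Q$ of a given order with row sums at most 2 and $\rho(Q)\le1/2$ form a compact set. Let $D=D(n)\ge1$ bound $\|(I-Q)^{-1}\|$ on these sets, for all orders up to $n$. Choose $\varepsilon_0$ so that $\rho\le1/(8D^4)$.

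*Step 2: a lower bound.* Call two vertices incomparable if neither is an ancestor of the other. Let $\kappa_i$ be the $\mathbb P_i$-probability that there are two incomparable vertices of phase $i$. Choose $i$ so that $\kappa=\kappa_i$ is largest. Counting the descendants of phase $i$ gives
$$\kappa\le\sum_{p\ge1}(R^p)_{ii}\le\frac{\rho}{1-\rho}\le\frac1{4D^4}.$$

Group the vertices of phase $i$ into generations by their number of ancestors of phase $i$. Then $\kappa$ is the probability that some generation has at least two members. By the branching property, the first two members of the first such generation carry independent copies of the whole tree. So Lemma 3(b) gives, for $0\le p<\ell$,
$$\mathbb P_i(r_\ell>j\ell+p+1)\ge\kappa\,\mathbb P_i(r_\ell>j\ell)\,\mathbb P_i(r_\ell>j\ell+p).$$
It follows that $\kappa v_{j+1,i}^{(\ell)}\ge(\kappa v_{j,i}^{(\ell)})^{\ell+1}$, and therefore
$$\kappa\,v_{j,i}^{(\ell)}\ge\kappa^{(\ell+1)^j}.\tag{10}$$

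*Step 3: an upper bound.* A tree with at most $n$ phases and $r_1>n$ has a vertex with two incomparable descendants of its own phase (cf. [14, Theorem 3.4]). To see this, use induction on $n$, the case $n=0$ being vacuous. Take a vertex both of whose children have 1-rank $n$. Either both subtrees contain the phase of this vertex, or one of them has at most $n-1$ phases and the induction hypothesis applies to it.

The expected number of vertices is at most $\|(I-R)^{-1}\|\le D$. A union bound over the vertices gives $\|v_n^{(1)}\|\le D\kappa$. Hence $2D\|v_n^{(m)}\|\le2D^2\kappa\le\kappa^{1/2}$. By (8) and (10), for $j\le\gamma^*k$,
$$\|v_{k+n+1}^{(m)}\|\le\kappa^{(m+1)^k}\le\kappa^{(\ell+1)^j}\le\tfrac12v_{j,i}^{(\ell)}.$$
Finally, Lemma 1(a) gives $u_{t+s,i}^{(m)}\le u_{t,i}v_{s,i}^{(m)}$ for every $s$, and $u_{j,i}^{(\ell)}\ge u_{t,i}v_{j,i}^{(\ell)}$. The claim follows. ∎

**Lemma 6.** *Let $(G_\nu)$ be a sequence of normalized trees with $n$ phases. There are a subsequence, an index $i$ and an integer $c$ with the following property. For each fixed pair $j,k$ with $j\le\gamma^*k$,*
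$$M_m^{k+c}(0)_i\ge M_\ell^j(0)_i$$
*for all sufficiently large $\nu$ in the subsequence.*

**Proof.** We suppress $\nu$. All limits are taken as $\nu\to\infty$, with the other indices fixed.

If $u_{t,i}=0$ for some fixed $t,i$ and infinitely many $\nu$, take $c=t$. Otherwise, by a diagonal argument, we may assume that every ratio $u_{k+1,i}/u_{k,i}$ converges. Let $S$ be the set of indices $i$ for which the limit is zero for infinitely many $k$. Choose $k_0$ so that the limit is positive for all $i\notin S$ and $k\ge k_0$.

Replace each tree by the normalized tree at $M_1^{k_0}(0)$. By Lemma 1(a), the conclusion for the new trees implies it for the old ones, with $c+k_0$ in place of $c$. For the new trees:

(i) if $i\notin S$, then $u_{k,i}$ has a positive limit for every $k$;

(ii) if $i\in S$, then for every $k$ there is $k'>k$ with $u_{k',i}/u_{k,i}\to0$.

*Case 1: $S$ is empty.* Pass to a subsequence along which $(a,b)\to(\bar a,\bar b)$. The limiting mean matrix satisfies $\rho(\bar R)\le1$. Since $u_1=b(e,e)$, property (i) shows that $\bar R$ has no zero row.

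Let $E$ be a minimal nonempty set such that $\bar R_{ih}=0$ for $i\in E$, $h\notin E$. The limiting equations in $E$ involve only the variables in $E$. They define an MBT $\bar G$ with an irreducible nonzero mean matrix $\bar R_E$, and $\rho(\bar R_E)\le1$.

This MBT is normalized. Indeed, if its minimal solution is $e-z$, then
$$z=\bar R_Ez-\bar b(z,z)\ge\tfrac12\bar R_Ez.$$
So $z=0$ or $z>0$. Multiplying the equality by the left Perron vector of $\bar R_E$ excludes $z>0$.

The inner iterates of $G_\nu$ lie between $0$ and $e$ and satisfy (4) with equality. The $E$-components of any limit point satisfy the same equations for $\bar G$, and by (6) these equations have unique solutions. So the $E$-components of every fixed iterate, for either method, converge to those of $\bar G$. The strict inequality of Lemma 4 for $\bar G$ now gives the conclusion for any $i\in E$.

*Case 2: $S$ is not empty.* For $i\in S$, let $\lambda_i$ be the $\mathbb P_i$-probability that some vertex has its phase outside $S$. We claim that
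$$\lambda_i/u_{k,i}\to0\qquad\text{for all } i\in S,\ k\ge0.\tag{11}$$
This is trivial if $S$ contains all phases. Otherwise, reveal the tree generation by generation until the first vertex with phase outside $S$ appears. Its subtree is a fresh tree of that phase, and its rank is at most that of the root. Hence, for every $k'$,
$$u_{k',i}\ge\lambda_i\min_{h\notin S}u_{k',h}.$$
Properties (i) and (ii) now give (11).

By Lemma 3(a), the map $G^S$ has least fixed point $e-\lambda$, and its errors $\tilde u$ satisfy
$$\tilde u_{k,i}^{(m)}\le u_{k,i}^{(m)}\le\tilde u_{k,i}^{(m)}+\lambda_i,\qquad i\in S,$$
and likewise for $\ell$. We have $\lambda\to0$ by (11). By (ii), there is a fixed $t$ with $\tilde u_{t+1}\to0$. So Lemma 5 applies to $G^S$ for large $\nu$, and along a subsequence it gives the same index $i$. With $c=t+n+1$ and $j\le\gamma^*k$,
$$u_{k+c,i}^{(m)}\le\tfrac12\tilde u_{j,i}^{(\ell)}+\lambda_i\le\tfrac12u_{j,i}^{(\ell)}+\lambda_i .$$
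By (11) and Lemma 1(a), $\lambda_i\le\frac12u_{\ell j,i}\le\frac12u_{j,i}^{(\ell)}$ for large $\nu$. ∎

**Theorem 1.** *Let $0<\gamma<\gamma^*$. There is an integer $C=C(n,m,\ell,\gamma)$ such that*
$$M_m^{k+C}(x)\ge M_\ell^j(x)\qquad\text{whenever } j\le\gamma k,\tag{12}$$
*for every map $G(x)=a+Lx+b(x,x)$ with nonnegative coefficients in dimension at most $n$, and every admissible $x$.*

**Proof.** We use induction on $n$. The case $n=0$ is trivial. Choose $\gamma<\gamma'<\gamma''<\gamma^*$ with $\gamma'$ rational, and apply the induction hypothesis with $\gamma''$. For a sufficiently large integer $K$ such that $N=\gamma'K$ is an integer, it gives
$$M_m^K(v)\ge M_\ell^N(v)\tag{13}$$
for all maps of dimension at most $n-1$ and all admissible $v$.

*Claim.* There is $K_0$ such that, for every $G$ of dimension at most $n$ and every admissible $x$, some integers $1\le k\le K_0$ and $j\ge\gamma k$ satisfy $M_m^k(x)\ge M_\ell^j(x)$.

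Suppose not. Then for each $\nu\ge K$ there is a pair $(G_\nu,x)$ for which no $k\le\nu$ works. By Lemma 2, we may assume that $G_\nu$ is a normalized tree and $x=0$. By (13), it has exactly $n$ phases. Take $i$ and $c$ from Lemma 6. Since $N>\gamma K$, we can fix an integer $T$ with
$$TN\ge\gamma\big((T+1)K+c\big).$$
Put
$$Y_t=M_\ell^{tN}(0),\qquad Z_t=M_m^{(t+1)K+c}(0).$$
By Lemma 6, there is $\nu\ge(T+1)K+c$ for which
$$(Z_t)_i\ge(Y_{t+1})_i,\qquad0\le t<T.\tag{14}$$

We show that $Z_t\ge Y_t$ for $t\le T$. This is clear for $t=0$. Assume it for some $t<T$, and fix the $i$th variable at $s=(Y_{t+1})_i$. The vector $Y_t^-$ is admissible for $G_s$, because $(Y_t)_i\le s\le1$. Then
$$Y_{t+1}^-\le M_{\ell,s}^N(Y_t^-)\le M_{m,s}^K(Y_t^-)\le M_m^K(Z_t)^-=Z_{t+1}^- .$$
The first inequality is Lemma 1(c), and the second is (13). The third is Lemma 1(b), which applies because $Y_t^-\le Z_t^-$ and, by (14), $s\le(Z_t)_i$. In the remaining component, $(Z_{t+1})_i\ge(Z_t)_i\ge s$.

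Thus $Z_T\ge Y_T$. This contradicts the choice of $G_\nu$ and proves the claim.

Now apply the claim repeatedly. Put $X_0=x$ and $X_{t+1}=M_\ell^{j_t}(X_t)$, where $k_t$ and $j_t$ are given by the claim at $X_t$. By monotonicity,
$$M_m^{k_0+\dots+k_{t-1}}(x)\ge X_t=M_\ell^{j_0+\dots+j_{t-1}}(x).$$
Take the first $t$ for which $k_0+\dots+k_{t-1}\ge k$. This sum is at most $k+K_0$, and $j_0+\dots+j_{t-1}\ge\gamma k$. So (12) holds with $C=K_0$. ∎

**Theorem 2.** *Let $n\ge1$ and $\gamma>\gamma^*$. No constant $C$ makes (12) true, even if we allow only $x=0$ and supercritical MBTs with $n$ phases and with all $a_i$ and $b_{ijh}$ positive.*

**Proof.** Let $a_i=\theta$ and $b_{ijh}=(1-\theta)/n^2$, where $0<\theta<1/2$. Then $\rho(R)=2(1-\theta)>1$. The iterates are multiples of $e$ and follow the scalar equation $\xi=\theta+(1-\theta)\xi^2$. Suppose that (12) holds for all these trees with one $C$.

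Let $\theta\to1/2$ with $k$ fixed. The scalar iterates tend to those of the critical equation, which are $1-q_m^k$ by the proof of Lemma 4. So $q_m^{k+C}\le q_\ell^{\lfloor\gamma k\rfloor}$ for all $k$. Hence $\gamma\le\alpha_m/\alpha_\ell$.

Now fix $\theta$. The normalized scalar equation is $\xi=1-\theta+\theta\xi^2$, which has $\rho(R)<1$. Apply (9) with $m$ and $\ell$ exchanged. For large $k$,
$$\theta^{(m+1)^{k+C}}\le u_{k+C}^{(m)}\le u_{\lfloor\gamma k\rfloor}^{(\ell)}\le\theta^{(\ell+1)^{\lfloor\gamma k\rfloor-k_0}}.$$
Hence $\gamma\le\beta_m/\beta_\ell$. Together the two bounds give $\gamma\le\gamma^*$, a contradiction. ∎

**Remark 2.** The two factors are close:
$$\max\{\beta_m-1,\ 0.8\beta_m\}<\alpha_m\le\beta_m.\tag{15}$$
Indeed, $1/q_{p+1}=1/q_p+1/(2-q_p)$, so $(m+3)/2\le1/q_m\le m+1$. It remains to show that $1/q_m>(m+1)^{0.8}$. For $m=1,2,3$ this follows from the values $1/q_m=2,\ 8/3,\ 128/39$. For $m\ge4$, the value $1/q_4=32768/8463$ gives $1/q_m>(m+1)/2+1.37$, while $t^{0.8}-t/2<1.32$ for all $t>0$.

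Let $T_m$ be the first $k$ such that $\|x^*-x_k^{(m)}\|\le\varepsilon$.

**Corollary 1.** *For each $\eta>0$ there is $C=C(n,m,\eta)$ such that (3) holds and*
$$(\alpha_m-\eta)T_m-C\le T_1\le(\beta_m+\eta)T_m+C$$
*for every equation (1) with $x^*>0$ and every $\varepsilon>0$.*

**Proof.** We have $\alpha_1=\beta_1=1$. By (15), $\gamma^*=\alpha_m$ for the pair $(m,1)$, and $\gamma^*=1/\beta_m$ for the pair $(1,m)$. Theorem 1 and Remark 1 give (3). For any pair $(m,\ell)$, inequality (12) also gives
$$T_m\le\lceil T_\ell/\gamma\rceil+C,\tag{16}$$
and the bounds for $T_1$ follow. ∎

Suppose that forming and factoring a Jacobian costs as much as $W\ge0$ inner steps. The classical rule [7, 8], which is also recommended in [1], chooses $m$ to maximize $\beta_m/(W+m)$. It is derived from the local order at a simple root. The next corollary shows that it loses little in a long run, even on critical or reducible equations.

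**Corollary 2.** *Let $m$ maximize $\beta_m/(W+m)$. For each $\ell\ge1$ there is $C=C(n,W,\ell)$ such that*
$$(W+m)T_m\le\tfrac54(W+\ell)T_\ell+C$$
*for every equation (1) with $x^*>0$ and every $\varepsilon>0$.*

**Proof.** By (15), $\gamma^*\ge\alpha_m/\beta_\ell>0.8\beta_m/\beta_\ell$. Use (16) with $\gamma=0.8\beta_m/\beta_\ell$, together with the inequality $(W+m)\beta_\ell/\beta_m\le W+\ell$. ∎

**Remark 3.** The corollaries hold for any accuracy test which, once passed by $x$, is passed by every $y$ with $x\le y\le x^*$. This includes the componentwise relative error. We make no claim for tests based on the residual.

**4. Examples.** Table 1 gives the optimal factors for the values of $m$ used in [1].

*Table 1. Newton iterations per modified iteration in a long run*

| $m$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| least value $\alpha_m$ | 1.415 | 1.715 | 2.153 | 2.848 |
| greatest value $\beta_m$ | 1.585 | 2.000 | 2.585 | 3.459 |

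Lemma 1(a) gives $T_m\le T_1\le mT_m$ in every dimension. If $n$ is allowed to grow, both bounds are attained in arbitrarily long runs. In the two examples below, subscripts denote components, $x^*=e$ and $\varepsilon=1/2$.

**Example 1.** Let $x_1=1$ and $x_{i+1}=x_i^2$ for $i<n=mk$. A tree of phase $i$ is complete, and its $m$-rank is $i$ for every $m$. By Lemma 3(a), $T_m=k$ and $T_1=mk$.

**Example 2.** Let $x_1=1$ and $x_{i+1}=\delta+(1-\delta)x_ix_{i+1}$ for $i<n$, where $0<\delta<1$. A tree of phase $i+1$ is a path with a geometric number of independent trees of phase $i$ attached. By induction, a tree of phase $i$ has 1-rank at most $i$. Hence $T_1\le n$.

If $m+1$ of the attached trees have $m$-rank greater than $(i-1)m$, then repeated use of Lemma 3(b) gives $r_m>im$. By induction, $\mathbb P_n(r_m>(n-1)m)\to1$ as $\delta\to0$. So $T_m=T_1=n$ for small $\delta$, and the extra inner steps save no iterations.

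For $m\ge2$ we have $1<\alpha_m\le\beta_m<m$. So for small $\eta$, the constant on each side of Corollary 1 must grow at least linearly with $n$.

**5. Conclusion.** For a fixed number of phases, the long-run speed-up of the modified Newton method over the Newton method lies between $\alpha_m$ and $\beta_m$, uniformly over all trees, and neither end can be improved. Consequently, the classical choice of $m$ costs at most 25% more than any other fixed choice, up to an additive constant independent of the coefficients and the tolerance. Since this constant is not explicit, the results do not predict the counts in short runs such as those of [1]. We leave open the size of $C$, and whether (3) holds with $\eta=0$.

**References**

1. J. He, T.-Z. Huang, L.-J. Deng, A modified Newton method for a quadratic vector equation arising in Markovian binary trees, *Ukr. Mat. Zh.*, umj.imath.kiev.ua/index.php/umj/article/download/1873/855.
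2. N. G. Bean, N. Kontoleon, P. G. Taylor, Markovian trees: properties and algorithms, *Ann. Oper. Res.* **160** (2008), 31–50.
3. S. Hautphenne, G. Latouche, M.-A. Remiche, Newton's iteration for the extinction probability of a Markovian binary tree, *Linear Algebra Appl.* **428** (2008), 2791–2804.
4. F. Poloni, Quadratic vector equations, *Linear Algebra Appl.* **438** (2013), 1627–1644.
5. P.-C. Guo, S.-F. Xu, The modified Newton–Shamanskii method for the solution of a quadratic vector equation arising in Markovian binary trees, *Calcolo* **52** (2015).
6. C.-H. Guo, Monotone convergence of Newton-like methods for M-matrix algebraic Riccati equations, *Numer. Algorithms* **64** (2013), 295–309.
7. V. E. Shamanskii, A modification of Newton's method, *Ukr. Mat. Zh.* **19** (1967), 133–138.
8. R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* **10** (1973), 327–344.
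9. C. T. Kelley, A Shamanskii-like acceleration scheme for nonlinear equations at singular roots, *Math. Comp.* **47** (1986), 609–623.
10. J. Esparza, S. Kiefer, M. Luttenberger, Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.* **39** (2010), 2282–2335; arXiv:1001.0340.
11. K. Etessami, A. Stewart, M. Yannakakis, Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars, arXiv:1201.2374.
12. A. Stewart, K. Etessami, M. Yannakakis, Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata, arXiv:1302.3741.
13. J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis, *J. ACM* **57** (2010), Article 33.
14. M. Luttenberger, M. Schlund, An extension of Parikh's theorem beyond idempotence, arXiv:1112.2864.
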